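# Regular Bids and Reserve Prices under Concave Dynamic Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We take the seller's side in a Poisson stream of auctions where a buyer's value is a bounded, nondecreasing, concave function of the time since his last win. Against any i.i.d. competition that lets him win, the long-run distribution of his optimal bids is regular in Myerson's sense. Without discounting, every bounded, nondegenerate regular distribution that satisfies a mild integrability condition arises in this way.

We then consider a mean-field market of identical undiscounted buyers. Each auction has $n$ bidders and is designed by a one-time, revenue-maximizing seller who does not see past wins. This market has exactly one stationary equilibrium outcome with trade: a second price auction with a single reserve. We determine its worst-case welfare exactly for each $n$. It is $0.7317\ldots$ of the optimum for $n=1$, and always at least $1-2^{-n}$ of it.

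## 1. Introduction

### 1.1 Selling against dynamic value: a fixed point problem

Heymann, Gilotte and Chan-Renous [1] study a buyer who values an item at $k(\tau)$, where the *age* $\tau$ is the time since his last purchase. Given the distribution $q$ of the price to beat, they compute his optimal bid $b(\tau)$ and show that it increases with the age when $k$ is concave.

A seller who does not know the age never observes this function. She observes a histogram of bids and sets her reserve price from it. Her reserve is part of $q$, so it changes both what the buyer bids at each age and how long he spends there. This suggests the question of this article: **which histograms can the optimal bidder produce, and what is $q$ when the sellers price optimally against them?**

One might expect few restrictions, since $q$ is arbitrary and the bid solves a nonlinear differential equation. It turns out that concavity of $k$ implies Myerson regularity of the histogram, the condition that auction theory usually has to assume.

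### 1.2 Reserve prices in display advertising

**Many publishers, one user.** An advertiser meets the same user on many websites. He knows when he last showed an ad, whereas the publisher of the current page typically does not. A small publisher also has little reason to care about the fatigue that her sale creates for later auctions.

**Reserves fitted on bids.** It is natural for such a publisher to treat logged bids as values and to run the auction that is optimal for them. The equilibrium studied below is the fixed point of this practice.

### 1.3 Repeated auctions and search markets

Three lines of work are close to ours.

First, there is the literature on bidding with dynamic value. Following [1], Heymann and Sakhi [2] learn $k$ and $q$ online, and Patard et al. [3] benchmark policies under richer dynamics. Fikioris et al. [4] treat a budgeted buyer with concave spacing rewards. These works take the price distribution as given. We build on the differential equation and the monotonicity theorem of [1].

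Second, optimal auction theory [5, 6] starts from an exogenous distribution of values. For one buyer with a regular distribution, the optimal price may sell with arbitrarily small probability and retain an arbitrarily small share of the welfare. A monotone hazard rate bounds both below by $1/e$; see [7]. Our equilibrium has the bounds $1/2$ and $0.7317\ldots$, with no assumption on the distribution, which is endogenous. We also obtain counterparts of the no-haggling theorem [8] and of the identification of values from bids [9, 10]. Unlike in [10], the bidder's state is unobserved here.

Third, our market uses the mean-field approach to repeated auctions [11, 12], and it resembles a search market. Diamond [13] showed that search frictions can sustain monopoly prices. With privately informed buyers, vanishing frictions can instead give competitive outcomes [14, 15]. Our limit for frequent auctions is of this second kind. In [14, 15] buyers have exogenous values and leave after trading, while ours are identical, stay forever, and are privately informed only about their own past purchases.

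### 1.4 Contribution

All results assume Poisson arrivals and a bounded, nondecreasing, concave $k$.

For any discount rate, we prove that the bid distribution is regular (Theorem 1) and that it determines $k$ when the other primitives are known (Theorem 3). Without discounting, we characterize the possible bid distributions (Theorem 2).

For the undiscounted mean-field market with identical buyers, we prove that the stationary equilibrium outcome with trade exists and is unique (Theorem 4), and we give its sharp welfare guarantee (Theorem 5). If $k(0)=0$ and $\dot k(0)<\infty$, the sellers' revenue vanishes as auctions become frequent (Theorem 6). This happens even with one bidder per auction, where a jointly chosen fixed price would keep it bounded away from zero (Theorem 7).

As in [1], a buyer is *he* and a seller is *she*. All proofs are in the appendix.

## 2. Model and bid distribution

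This section recalls the bidding problem and defines what the seller observes.

The value $k:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing, concave, bounded and not constant. Dots denote right derivatives. Let $\nu$ be the measure on $(0,\infty)$ with $\dot k(t)=\nu((t,\infty))$, so that
$$k(t)=k(0)+\int\min(t,x)\,d\nu(x).$$
Let $\bar k=\sup k$, and let $L\in(0,\infty]$ be the first age at which $k=\bar k$. The measure $\nu$ has no mass beyond $L$. When $L=\infty$, read $[0,L]$ as $[0,\infty)$.

Auctions arrive as a Poisson process of rate $\mu$. A *rule* is a nondecreasing function $q:\mathbb R\to[0,1]$ that vanishes on negative numbers. A bid $v$ wins with probability $q(v)$ and pays on average
$$p(v)=vq(v)-\pi(v),\qquad\text{where }\pi(v)=\int_0^v q.$$
This covers second price auctions with i.i.d. competition, including random reserves. The one-shot utility $U(v,a)=q(a)v-p(a)$ satisfies $U(v,a)\le U(v,v)=\pi(v)$. We assume that the rule the buyer faces is *active*, meaning that $q(k(t))>0$ for some $t$.

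The buyer discounts at rate $\gamma\ge0$. When $\gamma=0$, he maximizes his long-run payoff per unit of time.

**Lemma 1.** *There is a unique pair $(g,b)$, with $g\in\mathbb R$ and $b$ bounded and locally absolutely continuous, such that*
$$\dot b=\dot k-\gamma k-g+\gamma b+\mu\pi(b),\qquad b(0)=k(0).\tag{1}$$
*The function $b$ is nondecreasing and is an optimal bidding policy. The optimal payoff is $g/\gamma$ from age $0$ if $\gamma>0$, and $g$ per unit of time if $\gamma=0$. The function $\lambda=\gamma+\mu q(b)$ is eventually positive.*

For $\gamma>0$ this is essentially due to [1]. We give a proof that also covers $\gamma=0$. The number $b(\tau)$ is the buyer's value for winning, net of its effect on later auctions, and we assume that he bids it.

When $\gamma>0$, we interpret discounting as termination at rate $\gamma$, and we replace a terminated sequence by a new one at age $0$. In all cases the age then resets at rate $\lambda(\tau)$. Set
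$$S(t)=e^{-\int_0^t\lambda},\qquad F(t)=\frac{\int_0^tS}{\int_0^\infty S},\qquad \ell(t)=\frac{\int_t^\infty S}{S(t)}=\frac{1-F(t)}{\dot F(t)}.$$
By renewal theory, $F$ is the long-run distribution of the age, and also of the age seen at the Poisson auction times. It satisfies
$$\dot F(t)=\int_t^\infty\lambda\,dF.\tag{2}$$
The *bid distribution* $B$ is the law of $b(\tau)$ for $\tau\sim F$.

## 3. Regular bids

This section describes the possible bid distributions.

For a law $B$ on $[0,\infty)$ and $u\in(0,1]$, let $\beta(u)=\sup\{v:B([v,\infty))\ge u\}$. The law is *regular* if its revenue curve $R(u)=u\beta(u)$ is concave [5, 6]. For a bid distribution we have $\beta(1-F(t))=b(t)$, and Myerson's virtual value at age $t>0$ is
$$\varphi(t)=b(t)-\ell(t)\dot b(t).$$

### 3.1 Differential equation for the virtual value

Write $d\nu_\gamma=d\nu+\gamma\dot k\,dt$.

**Lemma 2.** *For $t>0$,*
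$$\dot b(t)=\frac1{S(t)}\int_{(t,\infty)}S\,d\nu_\gamma.\tag{3}$$
*In particular, $b$ is strictly increasing on $[0,L]$ and constant afterwards. As measures on $(0,\infty)$,*
$$d\varphi=2(1-\lambda\ell)\,\dot b\,dt+\ell\,d\nu_\gamma.\tag{4}$$
*Finally, $\lambda(t)\ell(t)\le1$, with equality only if $\lambda$ is constant on $[t,\infty)$.*

Both terms in (4) are nonnegative. The first is so because older buyers win faster, and the second because $k$ is concave and nondecreasing.

**Theorem 1 (Regularity).** *For every $\mu>0$, every $\gamma\ge0$ and every active rule, the bid distribution is regular.*

Without discounting, regularity is nearly the only restriction.

**Theorem 2 (Converse).** *Fix $\mu>0$ and let $\gamma=0$. A law on $[0,\infty)$ is the bid distribution of some pair $(k,q)$ if and only if it is regular, bounded, not a point mass, and satisfies*
$$\int_0^1\frac{\beta(0+)-\beta(u)}{u}\,du<\infty.\tag{5}$$

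Condition (5) reflects the boundedness of $k$. It holds, for instance, when the law has a density bounded away from zero near the top of its support.

### 3.2 Recovering the value

A histogram contains neither ages nor dates, but it determines the whole recovery curve.

**Theorem 3 (Identification).** *Given $\mu$, $\gamma$ and the active rule $q$, the bid distribution determines $k$. Namely, let $\rho(u)=\gamma u+\mu\int_0^uq(\beta(w))\,dw$. Then*
$$b\Big(\int_u^1\frac{dw}{\rho(w)}\Big)=\beta(u),\qquad k(t)=b(t)+\mu\int_0^t\!\int_s^\infty e^{-\gamma(x-s)}q(b(x))\,db(x)\,ds.$$

## 4. Equilibrium reserve

From now on $\gamma=0$. Each auction draws $n\ge1$ bidders independently from a continuum of buyers with the same $k$, and each buyer is drawn at rate $\mu$. For $n=1$ this is simply one buyer meeting a stream of sellers.

Each auction has its own seller, who has no cost and sees no ages. Her bidders' values for winning are i.i.d. with law $B$, which she alone cannot change.

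A rule $q$ is *feasible for $B$* if there is a measurable allocation $x:[0,\infty)^n\to[0,1]^n$ with $\sum_ix_i\le1$ and $q(v)=\mathbb E\,x_i(v,v_{-i})$ for all $i$ and $v\ge0$, where the other values are i.i.d. with law $B$. Its revenue is $n\int p\,dB$. By the revelation principle and symmetrization, no individually rational mechanism earns more than the best feasible rule [5].

An *equilibrium* is an active rule that is feasible for its own bid distribution $B$ and maximizes revenue among the rules feasible for $B$. Mixtures of feasible rules are feasible, so this definition allows sellers to randomize or to differ from one another.

Let $W=\int k\lambda\,dF$ be the welfare per buyer and unit of time. The corresponding revenue is $\mathrm{Rev}=W-g$.

**Lemma 3.** *Let $T$ be the time between two wins, so that $\Pr(T>t)=S(t)$. Then*
$$W=\frac{\mathbb E\,k(T)}{\mathbb E\,T}=k(0)\dot F(0)+\int F\,d\nu,\qquad g-\mu\pi(k(0))=\mathbb E\,\dot k(T)=\int(1-S)\,d\nu.$$

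### 4.1 Existence and uniqueness

We index second price markets by the fraction $z\in[0,1)$ of bids that fall below the reserve. Put
$$H(y)=\frac\mu n(1-y^n),\qquad t_z=\frac z{H(z)},\qquad c_z=\frac{1-2z}{H(z)}.$$
Let $F_z$ be the distribution function that solves $\dot F_z=H(\max(F_z,z))$ with $F_z(0)=0$. Thus $F_z(t_z)=z$. Define
$$S_z=\frac{\dot F_z}{H(z)},\qquad b_z(t)=k(0)+\int_0^t\frac1{S_z(s)}\int_{(s,\infty)}S_z\,d\nu\;ds.$$
Let $q_z$ be the rule of the second price auction with reserve $b_z(t_z)$, against $n-1$ independent copies of $b_z(\tau)$ with $\tau\sim F_z$. Ties are broken uniformly, and a bid equal to the reserve is admitted.

**Lemma 4.** *If $t_z\le L$, then $q_z$ is active, its optimal bid is $b_z$, and $(F,S)=(F_z,S_z)$ on $[0,L]$. In particular, $q_z$ is feasible for its own bid distribution.*

The virtual value at the reserve and its left limit will turn out to be
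$$\Xi(z)=k(0)+\int_{(0,t_z]}x\,d\nu(x)-c_z\int_{(t_z,\infty)}S_z\,d\nu,$$
$$\Xi^-(z)=k(0)+\int_{(0,t_z)}x\,d\nu(x)-c_z\int_{[t_z,\infty)}S_z\,d\nu.$$
The value $\Xi(0)=-\infty$ is allowed.

**Theorem 4 (Equilibrium).** *Exactly one $z\in[0,1)$ satisfies*
$$\Xi(z)\ge0,\qquad\text{and}\qquad \Xi^-(z)\le0\ \text{ if } z>0.\tag{6}$$
*For this $z$, the rule $q_z$ is an equilibrium. Every equilibrium has the same bid function and bid distribution as $q_z$, and the same winning probability and expected payment at $B$-almost every bid. Moreover $z\le1/2$, so an item goes unsold with probability at most $2^{-n}$.*

### 4.2 Welfare

Let $W^\star$ be the largest stationary welfare available to a planner who sees the ages of the $n$ participants and allocates as she wishes. Let $\Theta_n$ solve $\dot\Theta_n=1-\Theta_n^n$ with $\Theta_n(0)=0$. For example, $\Theta_1(s)=1-e^{-s}$ and $\Theta_2=\tanh$.

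**Theorem 5 (Sharp welfare guarantee).** *In equilibrium $W\ge\eta_nW^\star$, where*
$$\eta_n=\min_{0\le z\le1/2}\ \frac{1-z}{\dfrac{1-2z}{1-z^n}+\Theta_n\Big(\dfrac z{1-z^n}\Big)}\ \ge\ 1-2^{-n}.$$
*For every $n$ and $\mu$, some $k$ attains equality. In particular,*
$$\eta_1=\Big(\max_{0\le s\le1}(1+s)(2-s-e^{-s})\Big)^{-1}=0.7317\ldots$$

Numerically, $\eta_2\approx0.858$.

### 4.3 Special case

Take $n=1$ and $k(t)=\min(t,L)$, so that $\nu$ is a unit mass at $L$.

If $\mu L\le1$, condition (6) holds with $t_z=L$. The price is $L$ and the buyer keeps nothing, as in Diamond's monopoly outcome.

If $\mu L>1$, condition (6) holds with $z=1/2$. Exactly half of the items are sold, at the price $e^{1-\mu L}/\mu$. The price thus falls exponentially in $\mu$, although no two sellers ever face the buyer at the same time.

### 4.4 Asymptotic revenue

**Theorem 6 (Frequent auctions).** *Suppose that $k(0)=0$ and $\dot k(0)<\infty$. Fix $n$ and let $\mu\to\infty$. In equilibrium, $g\to\dot k(0)$ and $\mathrm{Rev}\to0$.*

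*If in addition $n=1$ and $k$ is $C^2$ near $0$ with $\ddot k(0)<0$, then the fraction of items sold tends to $1/\sqrt3$, and*
$$\mathrm{Rev}\sim\frac{|\ddot k(0)|}{\sqrt3\,\mu}.$$

The collapse of revenue depends on the buyer's planning. Under the assumptions of the second part, suppose that he bids $k$ greedily. His virtual value $k-\ell\dot k$ is then nondecreasing, and the price $k(t)$ with $\mu k(t)=\dot k(t)$ is optimal against the bids that it induces. Since $\mu t\to1$, the revenue $k(t)/(t+1/\mu)$ tends to $\dot k(0)/2$.

The collapse also depends on the sellers' acting separately. Let $\xi$ be exponential with rate $\mu$, and put $\kappa(t)=\mathbb E\,k(t+\xi)$.

**Theorem 7 (Joint pricing).** *Let $n=1$, and suppose that the sellers jointly commit to an active rule, anticipating the buyer's optimal bid. Then a fixed price maximizes $\mathrm{Rev}$. The maximum equals*
$$\max_{t\ge0}\Big(\frac{\kappa(t)}{t+1/\mu}-\dot\kappa(t)\Big),$$
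*and it stays bounded away from zero as $\mu\to\infty$.*

## 5. Conclusion

Concave recovery and optimal bidding together imply Myerson regularity. This allowed us to derive the price distribution that earlier work on dynamic value takes as an input.

Theorem 1 applies to each buyer separately, whatever generates his i.i.d. competition. Our equilibrium results need identical buyers, no discounting and, for $n\ge2$, the mean-field assumption. Removing these restrictions is open, as is the question of whether repeatedly refitting the reserve converges to the equilibrium.

---

# Appendix

## Proofs of Section 2

### Lemma 1

**Existence.** For each $g$, the function $m=k-b$ must solve
$$\dot m=g+\gamma m-\mu\pi(k-m),\qquad m(0)=0.\tag{7}$$
The right side is continuous, and Lipschitz in $m$. So there is a unique global solution $m_g$, and it depends continuously on $g$.

Put $h=\dot k-\gamma k$ and $\Psi(v)=\gamma v+\mu\pi(v)$. Then $b_g=k-m_g$ satisfies $\dot b_g=h-g+\Psi(b_g)$. Here $h$ is right-continuous, nonincreasing and at least $-\gamma\bar k$. The function $\Psi$ is nondecreasing and tends to $+\infty$. Two facts follow.

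(a) If $\dot b_g(t)<0$, then $\dot b_g<0$ on $[t,\infty)$. Indeed, as long as $b_g$ decreases, $\dot b_g$ cannot increase. This is the monotonicity argument of [1].

(b) If $\Psi(b_g(t))>g+\gamma\bar k$, then $\dot b_g>0$ after $t$, because the inequality persists while $b_g$ increases.

Let $D$ be the set of $g$ for which $\dot b_g(t)<0$ at some $t>0$. It is open. By (a), no $g$ to which (b) applies belongs to $D$. Taking $t=0$ in (b) shows that $D$ is bounded below.

If $g>\mu\pi(\bar k)$, then (7) gives $m_g\to\infty$, so $g\in D$. Hence $g=\inf D$ is finite and lies outside $D$, and $b_g$ is nondecreasing. If $b_g$ were unbounded, (b) would apply to $g$ and to all nearby values, contradicting $g=\inf D$.

**Optimality and uniqueness.** Let $(g,b)$ be any bounded solution. Consider any strategy started at age $0$, with bids $a_s$ and ages $\tau_s$. Dynkin's formula for $e^{-\gamma s}m(\tau_s)$ and (7) show that its expected discounted payoff up to time $t$ is
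$$\mathbb E\int_0^te^{-\gamma s}\Big(g-\mu\big[\pi(b(\tau_s))-U(b(\tau_s),a_s)\big]\Big)ds-e^{-\gamma t}\,\mathbb E\,m(\tau_t).$$
The bracket is nonnegative, and it vanishes for $a_s=b(\tau_s)$. Since $m$ is bounded, $b$ is optimal and has the stated payoff. This determines $g$, and then (7) determines $b$.

**Positivity of $\lambda$.** The function $\lambda$ is nondecreasing. If it vanished identically, we would have $\gamma=0$ and $\pi(b)=0$, so $m(t)=gt$. Boundedness would give $b=k$, contradicting the assumption that $q$ is active. ∎

For later use, note that when $\gamma=0$ the derivative $\dot m=g-\mu\pi(b)$ has a limit. The limit is zero because $m$ is bounded. With $\bar b=\sup b$, this gives
$$g=\mu\pi(\bar b)\qquad(\gamma=0).\tag{8}$$

## Proofs of Section 3

### Lemma 2

Since $b$ is monotone and locally absolutely continuous, $d\pi(b)=q(b)\dot b\,dt$. Differentiating (1) in the sense of measures gives
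$$d\dot b=\lambda\dot b\,dt-d\nu_\gamma.$$
Hence $d(S\dot b)=-S\,d\nu_\gamma$. By (1), $\dot b$ is bounded on $[1,\infty)$, and $S\to0$. Integrating over $(t,\infty)$ yields (3). The right side of (3) is positive exactly when $t<L$.

Next, $\dot\ell=\lambda\ell-1$ almost everywhere. Therefore
$$d\varphi=\dot b\,dt-(\lambda\ell-1)\dot b\,dt-\ell\,(\lambda\dot b\,dt-d\nu_\gamma),$$
which is (4).

The last claim is a standard property of increasing failure rates [16]. We have
$$\lambda(t)\int_t^\infty S\le\int_t^\infty\lambda S=S(t),$$
with equality only if $\lambda=\lambda(t)$ on $[t,\infty)$. ∎

### Theorem 1

The derivative of $(1-F)b$ is $-\varphi\dot F$. Hence
$$R(1-F(t))=(1-F(t))\,b(t)=\int_t^\infty\varphi\,dF.\tag{9}$$
Equivalently, $R(u)=\int_0^u\varphi(F^{-1}(1-w))\,dw$. By Lemma 2, $\varphi$ is nondecreasing. The integrand is thus nonincreasing in $w$, and $R$ is concave. ∎

### Theorem 2

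**Necessity.** Lemmas 1 and 2 and Theorem 1 give everything except (5). By (7) and (8),
$$\mu\int_0^\infty\big(\pi(\bar b)-\pi(b)\big)dt=\lim_{t\to\infty}m(t)<\infty.$$
We have $\pi(\bar b)-\pi(b)\ge q(b)(\bar b-b)$, and $q(b)$ is eventually bounded away from zero. So $\int_0^\infty(\bar b-b)\,dt<\infty$.

Substituting $u=1-F(t)$ turns the integral in (5) into $\int_0^\infty(\bar b-b)\,dt/\ell$. It is finite because $\lambda\le\mu$ implies $\ell\ge1/\mu$.

**Sufficiency.** Take $q=1$ on $[0,\infty)$, and set
$$b(t)=\beta(e^{-\mu t}),\qquad k(t)=b(t)+\mu\int_0^t\big(\beta(0+)-b(s)\big)ds.$$
The function $\beta$ is left-continuous and $R$ is concave, so $\beta$ is continuous on $(0,1]$. Thus $k$ is continuous, nondecreasing and not constant, and it is bounded by (5). It is locally Lipschitz on $(0,\infty)$, and almost everywhere
$$\dot k(t)=\mu\big(\beta(0+)-R'(e^{-\mu t})\big).$$
This is nonincreasing in $t$, so $k$ is concave.

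The pair $(\mu\beta(0+),b)$ solves (1), so $b$ is the optimal bid. Finally $1-F(t)=e^{-\mu t}$, so the bid distribution is the given law. ∎

### Theorem 3

Let $u(t)=1-F(t)$. Equation (2) reads $\dot u=-\rho(u)$ with $u(0)=1$, and $\rho>0$ on $(0,1]$ because $\dot F>0$. Together with $b(t)=\beta(u(t))$, this gives the first formula.

By (7), $d(e^{-\gamma t}\dot m)=-\mu e^{-\gamma t}q(b)\,db$. Also $e^{-\gamma t}\dot m\to0$: for $\gamma>0$ because $\dot m$ is bounded, and for $\gamma=0$ by (8). Integrating twice and using $m(0)=0$ gives the second formula. ∎

## Proofs of Section 4

### Lemma 3

The first expression for $W$ holds because $\lambda S$ is the density of $T$ and $\int_0^\infty S=\mathbb E\,T$. By (2) and Fubini's theorem,
$$W=k(0)\dot F(0)+\int_0^\infty\dot k\dot F\,dt=k(0)\dot F(0)+\int F\,d\nu.$$
By (1) and (3), for every $t>0$,
$$g-\mu\pi(b(t))=\dot k(t)-\dot b(t)=\int_{(t,\infty)}\Big(1-\frac{S(x)}{S(t)}\Big)d\nu(x).$$
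Let $t\downarrow0$ and use monotone convergence. Finally, $\mathbb E\,\dot k(T)=\int\Pr(T<x)\,d\nu(x)=\int(1-S)\,d\nu$. ∎

### Lemma 4

The function $b_z$ is strictly increasing on $[0,L]$ and constant afterwards. Also $0\le\dot b_z\le\dot k$, so $b_z\le k$. For $t<L$,
$$\mu q_z(b_z(t))=\mu F_z(t)^{n-1}\mathbf 1\{t\ge t_z\}=-\dot S_z(t)/S_z(t).\tag{10}$$
If $L<\infty$, all buyers of age at least $L$ tie at a bid that meets the reserve. For $t\ge L$ this gives
$$\mu q_z(b_z(t))=\frac{H(F_z(L))}{1-F_z(L)}.\tag{11}$$
In both cases $q_z(k(t))\ge q_z(b_z(t))>0$ for large $t$, so $q_z$ is active.

By (10) and the definition of $b_z$, we have $d\dot b_z=\mu q_z(b_z)\dot b_z\,dt-d\nu$ on $(0,\infty)$; beyond $L$ both sides vanish. Hence $\dot b_z-\dot k-\mu\pi(b_z)$ is constant. By Lemma 1, $b_z$ is the optimal bid.

Equation (10) now gives $S=S_z$ on $[0,L]$, so $\int_0^tS=F_z(t)/H(z)$ there. If $L<\infty$, equation (11) gives $\int_L^\infty S=(1-F_z(L))/H(z)$. In both cases $\int_0^\infty S=1/H(z)$, so $F=F_z$ on $[0,L]$. As $b_z$ is constant beyond $L$, the bid distribution is the law of $b_z(\tau)$ with $\tau\sim F_z$. ∎

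### Theorem 4

**Step 1: the seller's best replies.** This step is Myerson's argument [5], written in terms of ages. Fix the objects $b,F,B,\varphi$ induced by an active rule. Let $\tilde q$ be feasible for $B$, with allocation $x$ and associated functions $\tilde p$ and $\tilde\pi$. Fubini's theorem gives
$$\int\tilde\pi(b)\,dF=\tilde\pi(b(0))+\int\tilde q(b)\,\ell\,\dot b\,dF.$$
For independent ages $\tau_i\sim F$, it follows that
$$n\int\tilde p\,dB=\mathbb E\sum_i\varphi(\tau_i)x_i-n\tilde\pi(b(0))\le\mathbb E\max\{0,\varphi(\tau_1),\dots,\varphi(\tau_n)\}.$$

Let $t^*=\inf\{t>0:\varphi(t)\ge0\}$. By (9), $\varphi$ is eventually positive, so $t^*<\infty$. If $L<\infty$, then $\varphi=\bar b>0$ on $[L,\infty)$, so $t^*\le L$.

By Lemma 2, the second price auction with reserve $b(t^*)$ attains the bound above. Thus $\tilde q$ is optimal if and only if $\tilde\pi(b(0))=0$ and $x$ almost surely maximizes $\sum_i\varphi(\tau_i)x_i$.

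**Step 2: every equilibrium is a second price market.** Let $q$ be an equilibrium. By Step 1, $q(b)=0$ before $t^*$. We must rule out pooling and random reserves on intervals where $\varphi$ is constant.

Suppose that $\varphi$ equals a constant $c\ge0$ on $(s_1,s_2)$, where $s_1<L$ and $s_2$ is maximal. Both terms of (4) vanish on this interval.

- Since $\dot b>0$ before $L$, the first term gives $\lambda\ell=1$ almost everywhere just after $s_1$. By Lemma 2, $\lambda$ is constant on all of $(s_1,\infty)$.
- The second term gives $\nu((s_1,s_2))=0$. Since $s_1<L$, this forces $s_2<\infty$. Then $\varphi>c$ after $s_2$.

If $n=1$, optimality gives $q(b)=1$ after $s_2$, and hence on $(s_1,\infty)$. Whether or not such an interval exists, we conclude that $q(b)=1$ on $(t^*,\infty)$.

If $n\ge2$, put $y=F(s_2)<1$. A buyer with age in $(s_1,s_2)$ wins with probability at most $y^{n-1}$. The item goes to a buyer older than $s_2$ whenever there is one, so such buyers win on average with probability
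$$\frac{1-y^n}{n(1-y)}>y^{n-1}.$$
This contradicts the constancy of $\lambda$. Hence $\varphi$ is strictly increasing between $t^*$ and $L$.

In both cases, for $t^*\le t\le L$, the item goes to a buyer older than $t$ whenever there is one. The probability of this event is $(n/\mu)\int_t^\infty\lambda\,dF$, and it also equals $1-F(t)^n$. By (2),
$$\dot F(t)=H\big(F(\max(t,t^*))\big)\qquad\text{on }[0,L].$$
With $z=F(t^*)$, we get $t^*=t_z$ and $(F,S)=(F_z,S_z)$ on $[0,L]$. By (3), $b=b_z$.

The bid distribution is therefore that of $q_z$. So is the winning probability at almost every age: it is read from $S$ before $L$, and from (2) at $t=L$ afterwards. Payments agree as well, because $\pi(b(t))=\int_0^tq(b)\,db$.

**Step 3: the equilibrium condition.** Let $t_z\le L$, and consider the virtual value induced by $q_z$. Suppose first that $z>0$. Since $S_z=1$ on $[0,t_z]$, we have $\dot b_z(s)=\nu((s,t_z])+\dot b_z(t_z)$ for $s<t_z$. Hence
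$$b_z(t_z)=k(0)+\int_{(0,t_z]}x\,d\nu(x)+t_z\dot b_z(t_z).$$
Also $\ell(t_z)=(1-z)/H(z)=t_z+c_z$. It follows that
$$\varphi(t_z)=\Xi(z),\qquad\varphi(t_z-)=\Xi(z)-\ell(t_z)\,\nu(\{t_z\})=\Xi^-(z).$$
For $z=0$ we have $\varphi(0+)=\Xi(0)$ directly. By the definition of $t^*$, the number $z$ of Step 2 therefore satisfies (6).

Conversely, let $z$ satisfy (6). If $z>0$, then $\nu([t_z,\infty))>0$, since otherwise $\Xi^-(z)=\bar k>0$. It follows that $t_z\le L$. It also follows that $c_z\ge0$, that is, $z\le1/2$. Both inequalities are trivial for $z=0$.

So Lemma 4 applies. By Lemma 2 and (6), $\varphi\le0$ before $t_z$ and $\varphi\ge0$ afterwards. By Step 1, $q_z$ is an equilibrium.

**Step 4: condition (6) has exactly one solution.** Write $\Xi(z)=k(0)+\int w_z\,d\nu$, where
$$w_z(x)=\begin{cases}x&\text{if }x\le t_z,\\-c_zS_z(x)&\text{if }x>t_z.\end{cases}$$
The map $z\mapsto t_z$ is continuous and strictly increasing. Fix $x$, and take $z\in(0,1/2)$ with $t_z<x$. The number $y=F_z(x)$ is determined by
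$$\int_z^y\frac{du}{H(u)}=x-\frac z{H(z)},\qquad\text{so}\qquad\frac{\partial y}{\partial z}=\frac{zH'(z)H(y)}{H(z)^2}.$$
Since $c_zS_z(x)=(1-2z)H(y)/H(z)^2$, we obtain
$$\frac\partial{\partial z}\log\big(c_zS_z(x)\big)=-\frac2{1-2z}+\frac{2nz^{n-1}}{1-z^n}+\frac{n^2z^ny^{n-1}}{(1-z^n)^2}.$$
The arithmetic-geometric mean inequality gives $\frac{1-z^n}{1-z}\ge nz^{(n-1)/2}\ge nz^{n-1}$. The derivative is therefore at most
$$-\frac2{1-2z}+\frac2{1-z}+\frac z{(1-z)^2}=\frac z{1-z}\Big(\frac1{1-z}-\frac2{1-2z}\Big)<0.$$

Thus, on $[0,1/2]$, the map $z\mapsto w_z(x)$ is nonpositive and strictly increasing while $t_z<x$, and it equals $x$ afterwards. By monotone convergence, $\Xi$ is nondecreasing and right-continuous on this interval, with left limits $\Xi^-$. Since $\Xi(1/2)\ge0$, the smallest $z$ with $\Xi(z)\ge0$ exists and satisfies (6).

Suppose that $z'>z$ also satisfies (6). By Step 3, $z'\le1/2$ and $\nu([t_{z'},\infty))>0$. The strict monotonicity then gives $\Xi^-(z')>\Xi(z)\ge0$, a contradiction. ∎

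### Theorem 5

**The planner.** Equation (2) and the formula for $W$ in Lemma 3 hold for any stationary allocation, with $\lambda(t)$ the winning rate at age $t$. An auction can be won by a buyer older than $t$ only if one is present, which is the elementary direction of Border's condition [17]. Hence $\dot F\le H(F)$, so $F\le F_0$ and $\dot F(0)\le H(0)$. Always serving the oldest participant attains these bounds. Therefore
$$W^\star=k(0)H(0)+\int F_0\,d\nu,\qquad F_0(t)=\Theta_n(\mu t/n).$$

**The guarantee.** For $z\in[0,1/2]$, the fraction in the statement equals
$$\eta=\frac{1-z}{H(0)c_z+F_0(t_z)}.$$
We have $z=F_z(t_z)\le F_0(t_z)\le H(0)t_z$ and $H(0)c_z\ge1-2z$. These give $1-z^n\le\eta\le1$, and in particular $\eta_n\ge1-2^{-n}$.

Now let $z$ be the equilibrium value. If $z=0$, then $W=W^\star$. Otherwise, put $\theta=\eta H(0)-H(z)\ge0$. By Lemmas 3 and 4,
$$W-\eta W^\star=-\theta k(0)+\int(F_z-\eta F_0)\,d\nu.$$
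We bound the integrand in three ranges.

- For $x<t_z$, we have $F_z(x)=H(z)x$ and $F_0(x)\le H(0)x$. So the integrand is at least $-\theta x$.
- At $x=t_z$, it equals $z-(1-z)+\eta H(0)c_z=\theta c_z$.
- For $x>t_z$, its derivative is $H(F_z)-\eta H(F_0)\ge0$, because $F_z\le F_0$ and $\eta\le1$. So it is at least $\theta c_z\ge\theta c_zS_z(x)$.

Together with (6), these bounds give
$$W-\eta W^\star\ge-\theta\,\Xi^-(z)\ge0.$$

**Sharpness.** Since $\eta=1$ at $z=0$, the minimum defining $\eta_n$ is attained at some $z>0$. Take $k(t)=c_z+\min(t,t_z)$. Then $\Xi^-(z)=0<\Xi(z)$, so $z$ is the equilibrium value. As $\nu$ is a unit mass at $t_z$, we get $W-\eta W^\star=-\theta c_z+\theta c_z=0$.

For $n=1$, the substitution $s=z/(1-z)$ gives the stated formula. ∎

### Theorem 6

Fix $x>0$. Since $z\le1/2$, comparison of the differential equations gives $F_z(x)\ge F_{1/2}(x)$. The right side is a fixed distribution function evaluated at $\mu x$, so it tends to $1$. Hence
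$$S_z(x)\le\frac{1-F_{1/2}(x)^n}{1-2^{-n}}\longrightarrow0.$$
The measure $\nu$ has finite mass $\dot k(0)$. Lemma 3 and dominated convergence give $g\to\dot k(0)$. Since $g\le W\le\dot k(0)$, the revenue tends to $0$.

Now let $n=1$, $a=-\ddot k(0)>0$ and $s=\mu t_z=z/(1-z)\in[0,1]$. Then $c_z=(1-s)/\mu$, and $S_z(x)=e^{-\mu(x-t_z)}$ for $x\ge t_z$. We have $z>0$ because $\Xi(0)<0$. For large $\mu$ the measure $\nu$ has no atom at $t_z$, so (6) reads $\Xi(z)=0$.

Near $0$, the measure $\nu$ has a continuous density with value $a$ at $0$. Uniformly in $s\in[0,1]$,
$$\int_{(0,t_z]}x\,d\nu(x)=\frac{as^2/2+o(1)}{\mu^2},\qquad\dot b_z(t_z)=\int_{(t_z,\infty)}S_z\,d\nu=\frac{a+o(1)}\mu.$$
Thus $s^2/2-(1-s)\to0$, so $s\to\sqrt3-1$ and $1-z=1/(1+s)\to1/\sqrt3$.

Since $\varphi(t_z)=0$ and $\ell(t_z)=1/\mu$, the price is $\dot b_z(t_z)/\mu\sim a/\mu^2$. Sales occur at rate $\mu(1-z)$, which gives the revenue. ∎

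### Theorem 7

Let $J(t)=\kappa(t)/(t+1/\mu)-\dot\kappa(t)$. The derivative $\dot\kappa(t)=\mathbb E\,\dot k(t+\xi)=\mu(\kappa(t)-k(t))$ is continuous and nonincreasing.

Take any active rule. Since $\lambda$ is nondecreasing and at most $\mu$, the function $(1-\lambda/\mu)S$ takes values in $[0,1]$ and decreases to $0$. It therefore equals $\Pr(Z>t)$ almost everywhere, for some $Z\ge0$ that we take independent of $\xi$.

Both $S(t)$ and $\Pr(Z+\xi>t)$ solve $y+\dot y/\mu=\Pr(Z>t)$ with $y(0)=1$. So $T$ has the law of $Z+\xi$. By Lemma 3,
$$\mathrm{Rev}\le\frac{\mathbb E\,\kappa(Z)}{\mathbb E[Z+1/\mu]}-\mathbb E\,\dot\kappa(Z)\le\frac{\mathbb E[(Z+1/\mu)J(Z)]}{\mathbb E[Z+1/\mu]}\le\sup J.$$
The middle inequality holds because $Z$ and $\dot\kappa(Z)$ have nonpositive covariance.

The function $J$ is continuous and tends to $0$. It is eventually positive, because $t\dot\kappa(t)\to0$ for a bounded, nondecreasing, concave $\kappa$. It decreases beyond $L$, so it has a maximizer $t\in[0,L]$.

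Choose $z$ with $t_z=t$. By Lemma 4, the fixed price $b_z(t_z)\ge k(0)$ induces $T=t+\xi$. By Lemma 3, it earns exactly $J(t)$.

Finally, fix $t>0$ with $k(t)>t\dot k(t)$, which holds for large $t$. Then
$$\max J\ge\frac{k(t)}{t+1/\mu}-\dot k(t),$$
and the right side has a positive limit as $\mu\to\infty$. ∎
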